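# An Elementary Proof of the Normal Product Asymptotic

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian priors on the factors of a matrix are a common stand-in for the nuclear norm penalty. Segert and Wycoff (2025) supported this practice with an asymptotic formula for the density of a product of two square Gaussian matrices, derived from the coarea formula and a degenerate Laplace expansion. In this article, we prove that formula by Gram–Schmidt orthogonalization, one completed square, and dominated convergence. The proof is self-contained and computes no derivatives. It also corrects the prefactor, allows repeated singular values, and extends to rectangular matrices.

## 1 Introduction

A retailer describes purchases by a few traits of customers and products; a geneticist describes expression levels by a few pathways; an engineer trains two linear layers with weight decay. All three write a matrix as a product $X=UV$ and ask that the factors be small. In optimization, the effect on $X$ is well understood (Srebro et al., 2004):

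$$
\min_{UV=X}\ \tfrac12\left(\|U\|_F^2+\|V\|_F^2\right)=\|X\|_*, \tag{1}
$$

where the nuclear norm $\|X\|_*$ is the sum of the singular values.

A Bayesian integrates over the factors instead. If $U$ and $V$ are $n\times n$ with independent $N(0,\tau)$ entries, then (1) suggests that the density of $UV$ resembles $e^{-\|X\|_*/\tau}$ for small $\tau$. The main theorem of Segert and Wycoff (2025, Theorem 3.6) makes this precise: the density is asymptotic to

$$
F(X)\,\tau^{-3n^2/4+n/4}\,e^{-\|X\|_*/\tau}
$$

for an explicit function $F$ of the singular values.

The difficulty is that the minimum in (1) is attained on a whole copy of the orthogonal group, inside a curved and unbounded set of factorizations. Our purpose is to show that this difficulty disappears when $X$ is made diagonal and the factors triangular. A single algebraic identity then supplies the exponential rate, the limiting Gaussian integral, and the bound that justifies the limit.

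## 2 Background

We review the existing approaches to this density, with attention to the tools that each requires.

Segert and Wycoff (2025, Appendix F) use the coarea formula to integrate over the manifold $\{UV=X\}$. They compute a Hessian, discard its null directions, and evaluate three determinants: those of the restricted Hessian, the coarea Jacobian, and the induced metric. They assume distinct positive singular values and leave the rectangular case open.

A second approach conditions on the Wishart matrix $UU^\top$. This turns the density into an integral over the positive definite cone, namely a Bessel function of matrix argument (Herz, 1955). Butler and Wood (2003) developed Laplace approximations for such functions. Portilheiro et al. (2026) meet the same integral in linear networks and read off the exponential rate $\|X\|_*$, and Lavie et al. (2026) find nuclear norm tails for products of key and query matrices.

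The full asymptotic can be reached along that route, so our contribution is the proof rather than the formula. The route needs the Wishart density and the multivariate Laplace theorem. To apply the latter, one must identify a unique minimizer, find the Hessian, and control the integral near the boundary of the cone and at infinity. We use neither result and need no localization or Taylor expansion.

Our ingredients are classical. The triangular factorization of a Gaussian matrix is due to Bartlett (1933); see also Muirhead (1982, Theorem 3.2.14). We include its short proof. Hamura et al. (2023) use triangular coordinates on the same family of integrands to construct a Gibbs sampler. The square that we complete is the one behind (1), and its scalar version underlies the Cauchy–Schlömilch substitution.

## 3 Theoretical Analysis

Throughout, $\|\cdot\|$ is the Frobenius norm and $d_1,\dots,d_n$ are the singular values of $X$, in any order. We put

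$$
r_i=\sqrt{d_i},\qquad R=\operatorname{diag}(r_1,\dots,r_n),\qquad \Omega_n=\omega_1\omega_2\cdots\omega_n,
$$

where $\omega_k=2\pi^{k/2}/\Gamma(k/2)$ is the area of the unit sphere in $\mathbb R^k$.

### 3.1 Basic Properties

**Definition 3.1.** The normal product distribution $NP(\tau)$ is the law of $UV$, where the entries of $U,V\in\mathbb R^{n\times n}$ are independent $N(0,\tau)$ variables.

Given $U$, the columns of $UV$ are independent $N(0,\tau UU^\top)$ vectors. Hence $NP(\tau)$ has the density

$$
p_\tau(X)=(2\pi\tau)^{-n^2/2}\;\mathbb E\left[\,|\det U|^{-n}\,e^{-\|U^{-1}X\|^2/2\tau}\right]. \tag{2}
$$

Multiplying $X$ by an orthogonal matrix leaves (2) unchanged. On the right this is invariance of the norm, and on the left it is invariance of the law of $U$. The singular value decomposition therefore gives $p_\tau(X)=p_\tau(R^2)$.

### 3.2 Exact Triangular Representation

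The expectation in (2) depends only on a triangular factor of $U$, whose law is easy to write down.

**Proposition 3.2.** *With $w(L)=\prod_i L_{ii}^{-i}$,*

$$
p_\tau(X)=\frac{\Omega_n}{(2\pi\tau)^{n^2}}\int w(L)\,\exp\left(-\frac{\|L\|^2+\|L^{-1}R^2\|^2}{2\tau}\right)dL, \tag{3}
$$

*where the integral is over lower triangular matrices with positive diagonal and $dL=\prod_{i\ge j}dL_{ij}$.*

*Proof.* Gram–Schmidt on the rows of $U$ gives $U=LQ$, with $L$ of this form and $Q$ orthogonal. Condition on the first $i-1$ rows of $U$. The entries $L_{ij}$ with $j<i$ are the coordinates of row $i$ along $i-1$ fixed orthonormal vectors. The entry $L_{ii}$ is the length of its component in the remaining $n-i+1$ dimensions. Since row $i$ is an isotropic Gaussian vector, these entries have conditional density

$$
\omega_{n-i+1}\,L_{ii}^{\,n-i}\,(2\pi\tau)^{-n/2}\,e^{-(L_{i1}^2+\dots+L_{ii}^2)/2\tau}.
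$$

The product over $i$ is the density of $L$. Insert it in (2) at $X=R^2$, using $|\det U|=\prod_iL_{ii}$ and $\|U^{-1}R^2\|=\|L^{-1}R^2\|$. ∎

### 3.3 Asymptotic Behavior of the Density

The $1\times1$ case shows the idea, so we look at it first. Here the two factors of $r^2$ in (3) are $\ell$ and $r^2/\ell$. Write them as

$$
\ell=r+\sqrt\tau\,z,\qquad r^2/\ell=r-\sqrt\tau\,y,\qquad\text{so that}\quad y=zr/\ell .
$$

The sum of their squares is twice their product plus the square of their difference, that is, $2r^2+\tau(z+y)^2$. Thus, exactly,

$$
p_\tau(r^2)=\frac{e^{-r^2/\tau}}{\pi\sqrt\tau}\int_{\ell>0}\ell^{-1}e^{-(z+y)^2/2}\,dz .
$$

As $\tau\to0$, the integrand tends to $r^{-1}e^{-2z^2}$. Integrating this limit gives $e^{-r^2/\tau}/(r\sqrt{2\pi\tau})$, the familiar asymptotic for a product of two normal variables.

Triangular matrices allow the same calculation. Appendix A carries it out and justifies the limit, with the following result.

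**Theorem 3.3.** *Let $n\ge1$ and let $X\in\mathbb R^{n\times n}$ be invertible. As $\tau\to0$,*

$$
p_\tau(X)\sim F(X)\,\tau^{-3n^2/4+n/4}\,e^{-\|X\|_*/\tau},
$$

*where*

$$
F(X)=\frac{\Omega_n}{2^{n/2}\,(2\pi)^{(3n^2-n)/4}}\ \prod_{i\le j}\frac1{\sqrt{d_i+d_j}} .
$$

Three remarks relate this to the statement of Segert and Wycoff. None is needed for the proof.

First, they write $P(X/\tau)$ for the left side. The quantity expanded in their Appendix F is $p_\tau(X)=\tau^{-n^2}p_1(X/\tau)$, which includes the scaling factor. For the $NP(1)$ density itself, the theorem reads

$$
p_1(X/\tau)\sim F(X)\,\tau^{n(n+1)/4}\,e^{-\|X\|_*/\tau}.
$$

Second, our $F$ differs from the expression in their appendix, which needs correcting. The relation $p_{c\tau}(cX)=c^{-n^2}p_\tau(X)$ forces $F$ to be homogeneous of degree $-n(n+1)/4$, whereas theirs has degree $-n^2/2$. Their expression also contains the square root of

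$$
\Big(1+\sum_i d_i^{-1/2}\sum_i d_i^{1/2}\Big)^2-n^2\sum_i d_i\sum_i d_i^{-1},
$$

which equals $8.2^2-108.16<0$ when $n=2$ and $(d_1,d_2)=(25,1)$. Their power of $\tau$ and their exponential rate are correct.

Third, the invertible matrices are the natural domain of the theorem. There (2) is the continuous version of the density, because the bounds $\|U^{-1}X\|\ge\|U^{-1}\|\min_i d_i$ and $|\det U^{-1}|\le\|U^{-1}\|^n$ make its integrand bounded, locally uniformly in $X$. If $X$ is singular, take $r_1=0$. Then $L^{-1}R^2$ does not involve $L_{11}$, so (3) contains the factor $\int_0^\infty \ell^{-1}e^{-\ell^2/2\tau}d\ell$ and $p_\tau(X)=\infty$.

### 3.4 Rectangular Matrices

Changing the shapes of the factors affects only the constant and the powers in $w$. Appendix B gives the details.

**Proposition 3.4.** *Let $k,m\ge n$, and let $U\in\mathbb R^{n\times k}$ and $V\in\mathbb R^{k\times m}$ have independent $N(0,\tau)$ entries. At every $X\in\mathbb R^{n\times m}$ of rank $n$, the density of $UV$ is asymptotic as $\tau\to0$ to*

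$$
\frac{\omega_{k-n+1}\cdots\omega_k}{2^{n/2}}\;(2\pi\tau)^{\frac{n(n+1)}4-\frac{n(k+m)}2}\;\frac{\prod_i d_i^{(k-m)/2}}{\prod_{i\le j}\sqrt{d_i+d_j}}\;e^{-\|X\|_*/\tau}.
$$

As a check, $n=m=1$ and $k=2$ give $e^{-|x|/\tau}/(2\tau)$, which is the exact density in that case.

## 4 Discussion

The normal product asymptotic follows from the same completed square as the variational formula (1). Triangular coordinates remove the orthogonal symmetry that made the Hessian degenerate. They also make one factor and the transpose of the other overlap only on the diagonal. For this reason the limiting Gaussian integral splits into scalar integrals, and the domination reduces to the sign of $n$ scalar terms.

Segert and Wycoff also use the coarea formula to normalize the density proportional to $e^{-\lambda\|X\|_*}$. Appendix C, which is independent of the rest of this article, shows that it can be avoided there as well.

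## A Density Asymptotic Proof

### A.1 Completing the Square

In (3), write the two factors of $R^2$ as

$$
L=R+\sqrt\tau\,Z,\qquad M:=L^{-1}R^2=R-\sqrt\tau\,Y .
$$

Since $M=L^{-1}(L-\sqrt\tau Z)R$, we have $Y=L^{-1}ZR$. All of these matrices are lower triangular. Because $\operatorname{tr}(LM)=\operatorname{tr}R^2=\|X\|_*$,

$$
\|L\|^2+\|M\|^2=2\operatorname{tr}(LM)+\|L-M^\top\|^2=2\|X\|_*+\tau\|Z+Y^\top\|^2 .
$$

Also $dL=\tau^{n(n+1)/4}dZ$. So (3) becomes the exact formula

$$
p_\tau(X)=\frac{\Omega_n}{(2\pi)^{n^2}}\;\tau^{-3n^2/4+n/4}\,e^{-\|X\|_*/\tau}\int w(L)\,e^{-\|Z+Y^\top\|^2/2}\,dZ. \tag{4}
$$

Here $Z$ ranges over all lower triangular matrices, and the integrand is taken to be zero unless every $L_{ii}>0$.

### A.2 Passing to the Limit

The matrices $Z$ and $Y^\top$ overlap only on the diagonal, where $Z_{ii}Y_{ii}=Z_{ii}^2\,r_i/L_{ii}\ge0$. Hence

$$
\|Z+Y^\top\|^2\ge\|Z\|^2+\|Y\|^2 .
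$$

For $\tau\le1$ we have $1/L_{ii}=M_{ii}/d_i\le(r_i+\|Y\|)/d_i$. Thus $w(L)$ is at most a fixed polynomial in $\|Y\|$, and $w(L)e^{-\|Y\|^2/2}\le C$ for a constant $C$ depending only on $X$. The integrand in (4) is therefore dominated by $Ce^{-\|Z\|^2/2}$.

Now fix $Z$ and let $\tau\to0$. Then $L\to R$ and $Y\to R^{-1}ZR$, whose entries are $Z_{ij}r_j/r_i$. So

$$
\|Z+Y^\top\|^2\ \longrightarrow\ 4\sum_iZ_{ii}^2+\sum_{i>j}\frac{d_i+d_j}{d_i}\,Z_{ij}^2 .
$$

By dominated convergence, the integral in (4) tends to $w(R)$ times a product of scalar Gaussian integrals:

$$
\prod_i r_i^{-i}\cdot\Big(\frac{\sqrt{2\pi}}2\Big)^{n}\prod_{i>j}\frac{\sqrt{2\pi}\;r_i}{\sqrt{d_i+d_j}}
=\frac{(2\pi)^{n(n+1)/4}}{2^{n/2}}\prod_{i\le j}\frac1{\sqrt{d_i+d_j}} .
$$

The equality uses $\prod_{i>j}r_i=\prod_ir_i^{i-1}$ and $2r_i=\sqrt2\sqrt{d_i+d_i}$. Substituting into (4) proves Theorem 3.3. ∎

## B Rectangular Case Proof

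Conditioning on $U$ gives the density

$$
(2\pi\tau)^{-nm/2}\;\mathbb E\left[\det(UU^\top)^{-m/2}\,e^{-\operatorname{tr}(X^\top(UU^\top)^{-1}X)/2\tau}\right].
$$

This is again orthogonally invariant on both sides, so we may take $X=(R^2\ \ 0)$. Gram–Schmidt gives $UU^\top=LL^\top$, where $L_{ii}$ is now the length of a Gaussian vector in $k-i+1$ dimensions. The proof of Proposition 3.2 then yields (3) with the constant and weight replaced by

$$
\omega_{k-n+1}\cdots\omega_k\,(2\pi\tau)^{-n(k+m)/2}
\qquad\text{and}\qquad
w(L)\,(\det L)^{k-m}.
$$

Make the substitution of Appendix A. For $\tau\le1$, we have both $L_{ii}\le r_i+\|Z\|$ and $1/L_{ii}\le(r_i+\|Y\|)/d_i$. The integrand is therefore dominated by a polynomial in $\|Z\|$ times $e^{-\|Z\|^2/2}$. Its limit is the previous one multiplied by $(\det R)^{k-m}=\prod_id_i^{(k-m)/2}$, which proves Proposition 3.4. ∎

## C Normalizing Constant Proof

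Let $n\le m$ and $N=nm$. Let $K$ be the unit ball of the nuclear norm in $\mathbb R^{n\times m}$. Proposition 3.3 of Segert and Wycoff (2025) states that, for $\lambda>0$,

$$
\int e^{-\lambda\|X\|_*}dX=\frac{(N-1)!}{\sqrt n}\,\mathrm{Vol}_{N-1}(\partial K)\,\lambda^{-N}.
$$

By Fubini's theorem, the left side equals

$$
\int_0^\infty\lambda e^{-\lambda t}\,\mathrm{Vol}_N(tK)\,dt=N!\,\mathrm{Vol}_N(K)\,\lambda^{-N}.
$$

Take $X\in\partial K$ with thin singular value decomposition $AR^2B^\top$, and put $W=AB^\top$. Then $\|W\|=\sqrt n$ and $\langle W,X\rangle=1$. Since $W$ has operator norm one, $\langle W,\cdot\rangle\le1$ on $K$.

The convex body $K$ has a unique outer unit normal $\nu$ at almost every boundary point. At such a point, $\nu=W/\sqrt n$ and $\langle X,\nu\rangle=1/\sqrt n$. The divergence theorem gives

$$
N\,\mathrm{Vol}_N(K)=\int_{\partial K}\langle X,\nu\rangle=\frac{\mathrm{Vol}_{N-1}(\partial K)}{\sqrt n},
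$$

and the formula follows. ∎
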